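\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\tcov}{t_{\mathrm{cov}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Acceleration and slowdown of fractional random walks on networks}
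\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the random walk given by the normalized fractional Laplacian of a fixed order $\alpha\in(0,1)$ with the classical walk on the same strongly connected network with $n$ nodes. On every unweighted digraph their Kemeny constants satisfy $K_\alpha\le(1+o(1))\,n^{1-\alpha}(2K_1)^\alpha$, with asymptotic equality for the directed cycle. A similar law holds for cover times of undirected graphs. For convergence to equilibrium the law fails, and we identify the obstruction as an explicit functional $B_\alpha$ of the degree distribution, with nodes weighted by the left null vector of the Laplacian. On every unweighted or balanced digraph the relaxation times satisfy $cB_\alpha\le\trel(\alpha)\le CB_\alpha\trel(1)^\alpha$, and the same holds for mixing times up to a logarithmic factor. The largest factor by which nonlocality can increase the relaxation time is of order $n^{\alpha(1-\alpha)}$ for unweighted digraphs and $n^{\alpha(1-\alpha)/(1+\alpha)}$ for unweighted undirected graphs.

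\medskip\noindent\emph{Keywords:} network dynamics, fractional Laplacian, directed graphs, Kemeny constant, mixing time

\noindent\emph{Math Subject Classification:} 05C81, 60J27, 15A16
\end{abstract}

\section{Introduction}

Random walks are a basic tool for searching and sampling a network, but a walker that only moves between neighbors can be slow at both tasks. Riascos and Mateos~\cite{RM} proposed to replace the graph Laplacian $L$ by a power $L^\alpha$, $0<\alpha<1$, which gives the walker jumps of every length. Benzi, Bertaccini, Durastante and Simunec~\cite{BBDS} extended the construction to directed networks. The main reason for the interest in these walks is the expectation that they explore a network faster than the classical one.

This expectation rests on explicit computations for rings and lattices~\cite{RM,Mich} and on numerical experiments. In~\cite{BBDS} it is supported by the average return probabilities of three real digraphs, where the gain is linked to the spectral gap, while the directed cycle is noted as a case in which long jumps need not help. Riascos, Michelitsch and Pizarro-Medina~\cite{RMP} found further circulant digraphs on which the fractional walk searches less efficiently, and contrasted them with undirected networks, where an improvement is always expected. Estrada~\cite{Est} observed that the \emph{nonnormalized} fractional diffusion can converge more slowly than the classical one; see also~\cite{FM}. That effect can be created or removed by rescaling the weights. As in~\cite{RM,BBDS,RMP}, we consider normalized walks, which make one jump per unit time. To our knowledge, no comparison of their efficiency has been proved for general networks.

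We give such a comparison for the two tasks, and the answers are different. Throughout, the network is strongly connected with $n$ nodes, and $\alpha$ is fixed. The cost of search is measured by the Kemeny constant $K_\alpha$, which is $n$ times the area between the return probability curve of~\cite{BBDS} and its limit. In Section~\ref{sec:search} we prove that every unweighted digraph satisfies
\begin{equation}\label{eq:intro1}
\frac{K_\alpha}{n}\le(1+o(1))\Big(\frac{2K_1}{n}\Big)^{\alpha}.
\end{equation}
Thus the gain is unbounded whenever $K_1/n$ is unbounded, and the loss is never more than a factor $2+o(1)$. The directed cycle attains this factor. We obtain similar laws for commute times of balanced digraphs and cover times of undirected graphs.

The cost of sampling is measured by the relaxation time $\trel(\alpha)$ or the mixing time. Here the analogue of~\eqref{eq:intro1} is false. In Section~\ref{sec:relax} we introduce a number $B_\alpha$ which measures the worst bottleneck in a weighted and smoothed histogram of the logarithms of the degrees. For every unweighted or balanced digraph we prove
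\begin{equation}\label{eq:intro2}
c\,B_\alpha\le\trel(\alpha)\le C\,B_\alpha\,\trel(1)^\alpha,
\end{equation}
where $c$ and $C$ depend only on $\alpha$. The same holds for total variation mixing times, with an additional logarithm of the ratio of the extreme degrees in the upper bound. For an undirected graph $B_\alpha$ depends only on the degree sequence, so some degree sequences make the fractional walk slow however the edges are placed. In Section~\ref{sec:extremal} we find the order of the largest possible slowdown in three classes of networks. It is a power of $n$, and it is attained on graphs where the classical walk mixes in bounded time. Section~\ref{sec:appl} treats return probabilities and sparse and scale-free networks.

Functional inequalities for fractional powers of generators have been studied in~\cite{MRS,SW}. The additional difficulty here is that normalization does not commute with taking powers, and it changes the stationary distribution. The resulting obstruction is related to the failure of interpolation for subspaces of codimension one~\cite{IK}. For digraphs there is a second difficulty: $L$ is nonnormal, so operator monotonicity is not available. We replace it by an estimate for killed walks that is uniform in the killing rates (Lemma~\ref{lem:kill}).

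\subsection{Preliminaries and notation on graphs}

All graphs are loopless and strongly connected, with $n\ge2$ nodes and nonnegative weight matrix $W=(w_{ij})$. We write
\[
d_i=\sum_jw_{ij},\qquad D=\diag(d),\qquad L=D-W,\qquad \Delta=d_{\max}/d_{\min}.
\]
Let $\mu$ be the positive probability vector with $\mu^TL=0$. The graph is \emph{balanced} if the in-degree of each node equals its out-degree, that is, if $\mu$ is uniform. Undirected graphs are balanced.

\begin{definition}
A weighted digraph is \emph{admissible} if $w_{ji}\le d_i$ for all $i,j$.
\end{definition}

All unweighted digraphs and all balanced weighted digraphs are admissible.

Products and powers of vectors are entrywise. For a probability vector $\nu$ we put $\nu[f]=\sum_i\nu_if_i$ and $\ip fg_\nu=\nu[f\bar g]$, and we omit the subscript when $\nu=\mu$. Adjoints, the real part $\Real M=(M+M^*)/2$ and the order $\preceq$ of self-adjoint operators refer to this inner product. Our matrices are real, so quadratic forms are tested on real vectors, except when we speak of numerical ranges. The matrix $L$ is invertible on $\HH=\{g:\mu[g]=0\}$, and negative powers of Laplacians are taken on this space. The letters $c,C$ denote positive constants depending only on $\alpha$, and $\asymp$ denotes equality up to such constants.

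\subsection{Measures of efficiency}

For $\alpha\in(0,1]$ let $\delta_i=(L^\alpha)_{ii}$ be the fractional degrees. Following~\cite{RM,BBDS}, set
\[
\bar L^{(\alpha)}=\diag(\delta)^{-1}L^\alpha,\qquad P^{(\alpha)}=I-\bar L^{(\alpha)},\qquad H^{(\alpha)}_t=\exp(-t\bar L^{(\alpha)}).
\]
The matrices $P^{(\alpha)}$ and $H_t^{(\alpha)}$ describe the fractional walk in discrete and in continuous time. Its stationary distribution is $\pi^{(\alpha)}=\mu\delta/\mu[\delta]$.

The \emph{Kemeny constant} $K_\alpha$ is the expected number of steps needed to reach a target drawn from $\pi^{(\alpha)}$. It does not depend on the starting node~\cite{AF}. If $z_1,\dots,z_{n-1}$ are the nonzero eigenvalues of $\bar L^{(\alpha)}$ and $p_0^{(\alpha)}(t)=\frac1n\tr H_t^{(\alpha)}$ is the average return probability, then
\begin{equation}\label{eq:eigentime}
K_\alpha=\sum_{l=1}^{n-1}\frac1{z_l}=n\int_0^\infty\Big(p_0^{(\alpha)}(t)-\frac1n\Big)\dd t .
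\end{equation}
The \emph{relaxation time} $\trel(\alpha)$ is the smallest $t$ such that
\[
\|f\|_{\pi^{(\alpha)}}\le t\,\|\bar L^{(\alpha)}f\|_{\pi^{(\alpha)}}\qquad\text{whenever }\pi^{(\alpha)}[f]=0 .
\]
This is Chatterjee's definition~\cite{Cha}. For undirected graphs it equals $1/\min_lz_l$. The \emph{mixing time} $\tmix(\alpha)$ is the first time at which every row of $H_t^{(\alpha)}$ is within $1/4$ of $\pi^{(\alpha)}$ in total variation. At time $4\tmix(\alpha)$ this distance is at most $1/16$~\cite{LP}.

\section{Fractional Laplacians and their resolvents}\label{sec:basic}

From now on $\alpha\in(0,1)$, $\theta=\alpha\pi/2$ and $c_\alpha=\sin(\pi\alpha)/\pi$. For $\lambda>0$ let $G^\lambda=(\lambda I+L)^{-1}$. The matrix $\lambda G^\lambda$ is stochastic, has positive entries and preserves $\mu$. We use the standard formulas
\begin{equation}\label{eq:int}
L^\alpha=c_\alpha\int_0^\infty\lambda^{\alpha-1}(I-\lambda G^\lambda)\dd\lambda,\qquad
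L^{-\alpha}g=c_\alpha\int_0^\infty\lambda^{-\alpha}G^\lambda g\dd\lambda\quad(g\in\HH),
\end{equation}
and their scalar versions. The first shows that $L^\alpha$ is the Laplacian of a complete weighted digraph, with $\mu^TL^\alpha=0$. If $N$ is any Laplacian with $\nu^TN=0$, then
\begin{equation}\label{eq:dir}
\ip{Nf}f_\nu=\frac12\sum_{i\ne j}\nu_i|N_{ij}|(f_i-f_j)^2\le2\min_{x\in\mathbb R}\sum_i\nu_iN_{ii}(f_i-x)^2 .
\end{equation}

\begin{lemma}\label{lem:deg}
We have $1-\lambda G^\lambda_{ii}\le d_i/(\lambda+d_i)$ and $\delta_i\le d_i^\alpha$. If the graph is admissible, then also $\delta_i\ge d_i^\alpha/2$.
\end{lemma}

\begin{proof}
The $(i,i)$ entry of $G^\lambda(\lambda I+L)=I$ reads
\[
(\lambda+d_i)G^\lambda_{ii}=1+\sum_{j\ne i}G^\lambda_{ij}w_{ji}.
\]
The sum is nonnegative, which gives the first inequality. For an admissible graph the sum is at most $d_i(1/\lambda-G^\lambda_{ii})$, whence $1-\lambda G^\lambda_{ii}\ge d_i/(\lambda+2d_i)$. Inserting these bounds in~\eqref{eq:int} gives $\delta_i\le d_i^\alpha$ and $\delta_i\ge(2d_i)^\alpha/2$, respectively.
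\end{proof}

The numerical range of $L$ in the Euclidean inner product may meet the negative real axis~\cite{BBDS}. In the inner product of $\mu$, however, $\Real L\succeq0$ by~\eqref{eq:dir}. By a theorem of Kato~\cite{Kato}, the $\alpha$th power of such an operator has its numerical range in the sector $|\arg z|\le\theta$. The same is then true of $\bar L^{(\alpha)}$ in $\ell^2(\pi^{(\alpha)})$, because $\ip{\bar L^{(\alpha)}f}f_{\pi^{(\alpha)}}=\ip{L^\alpha f}f/\mu[\delta]$.

\begin{lemma}\label{lem:sector}
If $\Real M\succ0$ and the numerical range of $M$ lies in $|\arg z|\le\theta$, then $\Real(M^{-1})\succeq\cos^2\theta\,(\Real M)^{-1}$.
\end{lemma}

\begin{proof}
Write $M=T^{1/2}(I+\mathrm iU)T^{1/2}$ with $T=\Real M$, $U=U^*$ and $\|U\|\le\tan\theta$. Then $\Real(M^{-1})=T^{-1/2}(I+U^2)^{-1}T^{-1/2}\succeq\cos^2\theta\,T^{-1}$.
\end{proof}

This allows us to work with the variational gap
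\begin{equation}\label{eq:gap}
\gamma=\min_{f\text{ nonconstant}}\frac{\ip{L^\alpha f}f}{\min_x\mu[\delta(f-x)^2]}>0 .
\end{equation}
The last assertion of the next lemma is a version of~\cite[Theorem 1.4]{Cha}.

\begin{lemma}\label{lem:rel}
Let $\nu=\pi^{(\alpha)}$.
\begin{enumerate}
\item[(i)] $\cos^2\theta/\gamma\le\trel(\alpha)\le1/\gamma$.
\item[(ii)] If $\nu[f]=0$, then $\|\bar L^{(\alpha)}H_s^{(\alpha)}f\|_\nu\le Cs^{-1}e^{-\gamma s/2}\|f\|_\nu$ for $s>0$.
\item[(iii)] $1/2\le\trel(\alpha)\le8\tmix(\alpha)$. This also holds for $\alpha=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M$ be the restriction of $\bar L^{(\alpha)}$ to the vectors of mean zero in $\ell^2(\nu)$. Then $\trel(\alpha)=\|M^{-1}\|$, and $\gamma$ is the least eigenvalue of $\Real M$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:sector} give (i).

The operator $e^{-zM}$ is a contraction for $|\arg z|\le\pi/2-\theta$, so Cauchy's estimate gives $\|Me^{-sM}\|\le1/(s\cos\theta)$. Also $\|e^{-sM}\|\le e^{-\gamma s}$. Using both bounds at time $s/2$ gives (ii).

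For (iii), note that $\|M\|\le2$. At $t=4\tmix(\alpha)$, the matrix $H_t^{(\alpha)}-\one\nu^T$ has norm at most $1/8$ on $\ell^\infty$ and at most $2$ on $\ell^1(\nu)$, hence at most $1/2$ on $\ell^2(\nu)$. For $\nu[f]=0$ we get $\|f\|_\nu/2\le\|f-e^{-tM}f\|_\nu\le t\|Mf\|_\nu$.
\end{proof}

\section{Bounds for search times}\label{sec:search}

Let $X$ be the continuous time chain with generator $-L$, let $T_j$ be its hitting time of $j$, and let $r(i,j)=\E_iT_j+\E_jT_i$. During a round trip from $i$ to $j$ and back, the expected time spent at a node $k$ is $\mu_kr(i,j)$~\cite[Chapter 2]{AF}. The expected number of jumps in the round trip is therefore $\mu[d]\,r(i,j)$.

\begin{lemma}\label{lem:green}
For $i\ne j$,
\[
G^\lambda_{jj}-G^\lambda_{ij}\le\E_j\int_0^{T_i}e^{-\lambda t}1_{\{X_t=j\}}\dd t\le\Big(\lambda+\frac1{\mu_jr(i,j)}\Big)^{-1}.
\]
\end{lemma}

\begin{proof}
By the strong Markov property the middle term equals $G^\lambda_{jj}-\E_j[e^{-\lambda T_i}]G^\lambda_{ij}$. The total time $\ell$ spent at $j$ before $T_i$ is exponentially distributed with mean $\mu_jr(i,j)$, and the integral is at most $\int_0^\ell e^{-\lambda s}\dd s$. Taking expectations completes the proof.
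\end{proof}

\subsection{Directed networks}

\begin{theorem}\label{thm:kemeny}
For every strongly connected weighted digraph,
\[
K_\alpha\le(2K_1)^\alpha\Big(n^{1-\alpha}+\frac4\pi\,\Delta^{\alpha(1-\alpha)}\Big).
\]
\end{theorem}

\begin{proof}
We have $\sum_{o,j}\pi^{(1)}_o\pi^{(1)}_j\mu[d]\,r(o,j)=2K_1$. Hence there is a node $o$ such that the numbers $\tau_j=\mu_jr(o,j)$ satisfy $\sum_jd_j\tau_j\le2K_1$. By Lemma~\ref{lem:deg} and H\"older's inequality,
\begin{equation}\label{eq:root}
\sum_j\delta_j\tau_j^\alpha\le n^{1-\alpha}(2K_1)^\alpha,\qquad \sum_j\delta_j\tau_j\le2K_1d_{\min}^{\alpha-1}.
\end{equation}
Put $\nu=\pi^{(\alpha)}$ and $Q=I-\one\nu^T$. The matrix $\diag(\delta)Q$ maps into $\HH$, and $QL^{-\alpha}\diag(\delta)Q$ is the group inverse of $\bar L^{(\alpha)}$. Its trace is $K_\alpha$, so~\eqref{eq:int} gives
\[
K_\alpha=c_\alpha\int_0^\infty\lambda^{-\alpha}F(\lambda)\dd\lambda,\qquad
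F(\lambda)=\sum_j\delta_j\Big(G^\lambda_{jj}-\sum_i\nu_iG^\lambda_{ij}\Big).
\]
Splitting the paths at $T_o$, we write $G^\lambda_{ij}=\Gamma_{ij}+h_iG^\lambda_{oj}$, where
\[
\Gamma_{ij}=\E_i\int_0^{T_o}e^{-\lambda t}1_{\{X_t=j\}}\dd t\ge0,\qquad h_i=\E_ie^{-\lambda T_o}=G^\lambda_{io}/G^\lambda_{oo}\le1 .
\]
It follows that
\[
F(\lambda)\le\sum_j\delta_j\Gamma_{jj}+U(\lambda),\qquad U(\lambda)=(1-\nu[h])\sum_j\delta_jG^\lambda_{oj}.
\]
By Lemma~\ref{lem:green}, and since $\Gamma_{oo}=0$, the first term contributes at most $\sum_j\delta_j\tau_j^\alpha$ to $K_\alpha$.

We bound $U$ in two ways. The rows of $G^\lambda$ sum to $1/\lambda$, so $U(\lambda)\le d_{\max}^\alpha/\lambda$. Next, the adjoint $\widehat G$ of $G^\lambda$ is the resolvent of the time-reversed chain, so $\mu_oG^\lambda_{oj}=\mu_j\widehat G_{jo}\le\mu_j\widehat G_{oo}=\mu_jG^\lambda_{oo}$. With Lemma~\ref{lem:green} this gives
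\[
U(\lambda)\le\frac{G^\lambda_{oo}}{\mu_o}\,\mu[\delta]\,(1-\nu[h])
=\sum_i\mu_i\delta_i\frac{G^\lambda_{oo}-G^\lambda_{io}}{\mu_o}\le\sum_i\delta_i\tau_i .
\]
Finally, since $\sin(\pi\alpha)\le4\alpha(1-\alpha)$,
\[
c_\alpha\int_0^\infty\lambda^{-\alpha}\min\{a/\lambda,b\}\dd\lambda=\frac{c_\alpha\,a^{1-\alpha}b^\alpha}{\alpha(1-\alpha)}\le\frac4\pi\,a^{1-\alpha}b^\alpha .
\]
We take $a=d_{\max}^\alpha$ and $b=2K_1d_{\min}^{\alpha-1}$, and conclude by~\eqref{eq:root}.
\end{proof}

\begin{corollary}\label{cor:two}
For every strongly connected unweighted digraph,
\[
\frac{K_\alpha}n\le\Big(1+\frac4\pi\,n^{-(1-\alpha)^2}\Big)\Big(\frac{2K_1}n\Big)^\alpha .
\]
The maximum of $K_\alpha/K_1$ over these digraphs tends to $2$ as $n\to\infty$. The directed cycle is asymptotically extremal in both statements.
\end{corollary}

\begin{proof}
The inequality follows from $\Delta\le n$. Since $|1-z_l|\le1$, we have $\Real(1/z_l)\ge1/2$, so $2K_1\ge n-1$ and $K_\alpha\le(2+o(1))K_1$. For the directed cycle $K_1=(n-1)/2$ and, as in~\cite{RMP},
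\[
\frac{K_\alpha}n=\Big(\frac1n\sum_{l=1}^{n-1}(1-e^{2\pi\mathrm il/n})^{\alpha}\Big)\Big(\frac1n\sum_{l=1}^{n-1}(1-e^{2\pi\mathrm il/n})^{-\alpha}\Big).
\]
These are Riemann sums for the means of $(1-z)^{\pm\alpha}$ on the unit circle. They converge because $\alpha<1$, and both means equal $1$.
\end{proof}

\subsection{Balanced and undirected networks}

For balanced graphs the dependence on the weights disappears. Let $\kappa_\alpha(i,j)$ be the commute time of $P^{(\alpha)}$. Let $\tcov(\alpha)$ be its cover time, the expected number of steps needed to visit all nodes from the worst starting node.

\begin{theorem}\label{thm:balanced}
For every strongly connected balanced weighted digraph,
\[
\kappa_\alpha(i,j)\le2n^{1-\alpha}\kappa_1(i,j)^\alpha,\qquad K_\alpha\le2n^{1-\alpha}(2K_1)^\alpha .
\]
If the graph is undirected, then $\tcov(\alpha)\le C(n\log n)^{1-\alpha}\,\tcov(1)^\alpha$.
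\end{theorem}

\begin{proof}
Let $v=L^{-\alpha}(e_j-\mu_j\one)$, where $e_j$ is the $j$th coordinate vector. The vector $\psi=(v_j\one-v)/\mu_j$ vanishes at $j$ and satisfies $L^\alpha\psi=1$ elsewhere. So $\psi_i$ is the mean hitting time of $j$ from $i$ for the generator $-L^\alpha$. By~\eqref{eq:int} and Lemma~\ref{lem:green}, $v_j-v_i\le(\mu_jr(i,j))^\alpha$. Since $\mu$ is uniform, we obtain
\[
\kappa_\alpha(i,j)\le2\mu[\delta]\,n^{1-\alpha}r(i,j)^\alpha .
\]
The first claim follows from $\mu[\delta]\le\mu[d]^\alpha$. With $o$ as in~\eqref{eq:root}, we also get $K_\alpha\le\sum_j\pi^{(\alpha)}_j\kappa_\alpha(o,j)\le2\sum_j\delta_j\tau_j^\alpha$, which gives the second.

Ding, Lee and Peres~\cite{DLP} proved that the cover time of a connected undirected weighted graph with commute times $\kappa$ is, up to universal constants, the square of
\[
\Theta(\kappa)=\inf\max_i\sum_{k\ge0}2^{k/2}\operatorname{diam}_{\sqrt\kappa}\mathcal P_k(i).
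\]
The infimum is over nested partitions of the nodes with $|\mathcal P_0|=1$ and $|\mathcal P_k|\le2^{2^k}$, and $\mathcal P_k(i)$ is the part containing $i$. We may use singletons as soon as this is allowed. The sum of $2^{k/2}$ over the remaining $k$ is $O(\sqrt{\log n})$. The first claim and H\"older's inequality therefore give $\Theta(\kappa_\alpha)\le C(n\log n)^{(1-\alpha)/2}\Theta(\kappa_1)^\alpha$. It remains to apply the cited theorem to the graphs with Laplacians $L$ and $L^\alpha$.
\end{proof}

\begin{example}
The power $\alpha$ of $K_1/n$ cannot be lowered in Theorem~\ref{thm:balanced}. Take a perfect matching on $n\ge4$ nodes and add the weight $\varepsilon/n$ to every pair of nodes, with $\varepsilon\le1$. The nonzero eigenvalues of $L$ are $\varepsilon$ and $2+\varepsilon$, with multiplicities $n/2-1$ and $n/2$. Thus $K_1\asymp n/\varepsilon$ and $K_\alpha\asymp n/\varepsilon^\alpha$.
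\end{example}

\section{Convergence to equilibrium}\label{sec:relax}

We now turn to relaxation and mixing times, which are governed by the following quantity.

\begin{definition}[Degree bottleneck]\label{def:B}
The \emph{degree profile} of order $\alpha$ is the function
\[
\varphi(s)=e^{\alpha s}\sum_i\mu_i\frac{d_i}{e^s+d_i},\qquad s\in\mathbb R,
\]
and the \emph{degree bottleneck} is
\[
B_\alpha=\sup_{a<b}\ \min\Big\{\int_{-\infty}^a\varphi,\ \int_b^\infty\varphi\Big\}\int_a^b\frac1\varphi .
\]
\end{definition}

Each node contributes to $\varphi$ a bump located at $\log d_i$, with mass proportional to $\mu_id_i^\alpha$. Thus $B_\alpha$ is large when two heavy parts of the profile are separated by a deep or long valley. Since $|(\log\varphi)'|\le1$, the choice $b=a+1$ shows that $B_\alpha\ge(e-1)/e^2>1/5$.

\subsection{A mean-field Laplacian}

We first study the walk that jumps to an independent stationary node at each step. For a positive vector $a$ define the self-adjoint operator
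\[
A_af=a\Big(f-\frac{\mu[af]}{\mu[a]}\one\Big),\qquad\text{so that}\qquad\ip{A_af}f=\min_x\mu[a(f-x)^2].
\]
We regard $A_a$ as a positive definite operator on $\HH$, and write $A=A_d$.

\begin{lemma}\label{lem:mean}
On $\HH$ we have $\ip{A_a^{-1}g}g=\mu[g^2/a]$ and $\det A_a=\prod_ia_i/\mu[a]$. Moreover,
\begin{equation}\label{eq:Aalpha}
A^\alpha=c_\alpha\int_0^\infty\lambda^{\alpha-1}A_{d/(\lambda+d)}\dd\lambda .
\end{equation}
\end{lemma}

\begin{proof}
For $g\in\HH$ we have $A_a(g/a)=g$, and $A_a\one=0$. So $A_a^{-1}$ is the compression of $\diag(a)^{-1}$ to $\HH=\one^\perp$. The compression of a positive definite $M$ to the orthogonal complement of a unit vector $e$ has determinant $\ip{M^{-1}e}e\det M$, which gives the second formula. Finally, $I+\lambda A^{-1}$ is the compression of $\diag(1+\lambda/d)$. Hence $A(\lambda I+A)^{-1}=A_{d/(\lambda+d)}$, and~\eqref{eq:Aalpha} follows from~\eqref{eq:int} applied to $A$.
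\end{proof}

Let $\beta=\beta_1\ge\dots\ge\beta_{n-1}$ be the eigenvalues of $A^{-\alpha/2}A_{d^\alpha}A^{-\alpha/2}$. Thus $\beta$ is the least constant with $A_{d^\alpha}\preceq\beta A^\alpha$. To estimate it we interpret~\eqref{eq:Aalpha} as the Dirichlet form of a two-block Gibbs sampler. The link between such samplers and maximal correlation is classical~\cite{LWK}, and a comparison with Poincar\'e constants is known for Gaussian noise~\cite{CCSW}.

\begin{proposition}\label{prop:beta}
We have $\beta\asymp B_\alpha$. Moreover, all $\beta_l$ are at least $1$, and
\begin{equation}\label{eq:J}
\prod_{l=1}^{n-1}\beta_l=J_\alpha:=\frac{\mu[d]^\alpha}{\mu[d^\alpha]},\qquad\beta\le\min\{J_\alpha,\Delta^{\alpha(1-\alpha)}\}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\xi$ be a random node with distribution $\mu d^\alpha/\mu[d^\alpha]$. Let $\eta$ be an independent real random variable with density $c_\alpha e^{\alpha s}/(1+e^s)$, and put $\zeta=\log d_\xi+\eta$. The pair $(\xi,\zeta)$ has density
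\[
\frac{c_\alpha}{\mu[d^\alpha]}\,e^{\alpha s}\mu_ia_i(s),\qquad a_i(s)=\frac{d_i}{e^s+d_i}.
\]
In particular the density of $\zeta$ is proportional to $\varphi$. By~\eqref{eq:Aalpha},
\begin{equation}\label{eq:gibbs}
\ip{A_{d^\alpha}f}f=\mu[d^\alpha]\Var f_\xi,\qquad\ip{A^\alpha f}f=\mu[d^\alpha]\,\E\Var(f_\xi\mid\zeta).
\end{equation}
Hence $\beta_l\ge1$. The product of the $\beta_l$ is $\det A_{d^\alpha}/(\det A)^\alpha=J_\alpha$ by Lemma~\ref{lem:mean}, and so $\beta\le J_\alpha$. For $g\in\HH$, H\"older's inequality in an eigenbasis of $A$ gives
\[
\ip{A^{-\alpha}g}g\le\mu[g^2/d]^\alpha\,\mu[g^2]^{1-\alpha}\le\Delta^{\alpha(1-\alpha)}\mu[g^2/d^\alpha]=\Delta^{\alpha(1-\alpha)}\ip{A_{d^\alpha}^{-1}g}g .
\]
Taking inverses completes the proof of~\eqref{eq:J}.

Let $C_P(\zeta)$ be the least constant such that $\Var u(\zeta)\le C_P(\zeta)\,\E u'(\zeta)^2$ for all locally Lipschitz $u$. We claim that
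\begin{equation}\label{eq:muck}
B_\alpha/2\le C_P(\zeta)\le4B_\alpha .
\end{equation}
Muckenhoupt's inequality~\cite{Muck} states that
\[
\int_m^\infty(u-u(m))^2\varphi\le4\sup_{b>m}\Big(\int_b^\infty\varphi\int_m^b\frac1\varphi\Big)\int_m^\infty(u')^2\varphi .
\]
Applied on both sides of the median $m$ of $\zeta$, it gives the upper bound. The lower bound follows by testing with $u'=1_{[a,b]}/\varphi$. The same criterion shows that $C_P(\eta)$, which depends only on $\alpha$, is finite.

Given $f$, let $u(s)=\E[f_\xi\mid\zeta=s]$. Since $(\log a_i)'=a_i-1$ and $0\le a_i\le1$,
\[
u'(s)=\Cov(f_\xi,a_\xi(s)\mid\zeta=s),\qquad u'(s)^2\le\tfrac14\Var(f_\xi\mid\zeta=s).
\]
Therefore
\[
\Var f_\xi=\E\Var(f_\xi\mid\zeta)+\Var u(\zeta)\le(1+B_\alpha)\,\E\Var(f_\xi\mid\zeta),
\]
and $\beta\le1+B_\alpha\le6B_\alpha$.

Conversely, by~\eqref{eq:gibbs} the map $f_\xi\mapsto\E[f_\xi\mid\zeta]$ has squared norm $1-1/\beta$ on centered variables. Its adjoint $u(\zeta)\mapsto\E[u(\zeta)\mid\xi]$ has the same norm. Given $\xi$, the variable $\zeta$ is a translate of $\eta$. Hence
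\[
\Var u(\zeta)\le\beta\,\E\Var(u(\zeta)\mid\xi)\le\beta\,C_P(\eta)\,\E u'(\zeta)^2,
\]
and~\eqref{eq:muck} gives $B_\alpha\le2C_P(\eta)\beta$.
\end{proof}

\subsection{Relaxation times}

We next compare $L^\alpha$ with $A^\alpha$. For an undirected graph $A/\trel(1)\preceq L\preceq2A$, and one can raise these inequalities to the power $\alpha$. For a digraph the first inequality may fail even for $\Real L$: on the directed cycle $\trel(1)$ is of order $n$, while the gap of $\Real L$ is of order $n^{-2}$. The following lemma is the substitute. Its proof passes to a time-averaged chain, a device also used by Hermon~\cite{Her} to study relaxation times of nonreversible chains.

\begin{lemma}\label{lem:kill}
Let $\bar L=\bar L^{(1)}$, $\nu=\pi^{(1)}$ and $t=\trel(1)$. For every diagonal matrix $V$ with positive diagonal and every $f$ with $\nu[f]=0$,
\[
\ip{(\bar L+V)^{-1}f}f_\nu\le3t\,\|f\|_\nu^2 .
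\]
\end{lemma}

\begin{proof}
Let $R=(I+t\bar L)^{-1}$ and $R'=(I+t\bar L+tV)^{-1}$. Both have nonnegative entries, and so has $R-R'=tR'VR$. The matrix $R$ is stochastic and preserves $\nu$. If $\nu[v]=0$ and $u=Rv$, then $v=u+t\bar Lu$ and $\|u\|_\nu\le\|t\bar Lu\|_\nu$. Hence
\[
\ip{(I-R)v}v_\nu=\tfrac12\big(\|v\|_\nu^2+\|t\bar Lu\|_\nu^2-\|u\|_\nu^2\big)\ge\tfrac12\|v\|_\nu^2 .
\]
Thus $\ip{(I-R)v}v_\nu\ge\frac12\Var_\nu v$ for every $v$. Using $\|v\|_\nu^2=\frac12\sum_{i,j}\nu_iR_{ij}(v_i^2+v_j^2)$, we find
\begin{align*}
\ip{(I-R')v}v_\nu&=\frac12\sum_{i,j}\nu_i\Big[R'_{ij}(v_i-v_j)^2+(R-R')_{ij}(v_i^2+v_j^2)\Big]\\
&\ge\frac14\sum_{i,j}\nu_iR_{ij}(v_i-v_j)^2=\frac12\ip{(I-R)v}v_\nu\ge\frac14\Var_\nu v .
\end{align*}
Now take $v=(I-R')^{-1}f=f+t^{-1}(\bar L+V)^{-1}f$ and $q=\ip fv_\nu$. We have shown that $\Var_\nu v\le4q$. Since $\nu[f]=0$, we also have $q^2\le\|f\|_\nu^2\Var_\nu v$. Hence $q\le4\|f\|_\nu^2$, which is the claim.
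\end{proof}

\begin{proposition}\label{prop:forms}
For every strongly connected weighted digraph, on $\HH$,
\[
\frac{\cos^2\theta}{2\,(3\trel(1))^\alpha}\,A^\alpha\preceq\Real L^\alpha\preceq2A^\alpha .
\]
\end{proposition}

\begin{proof}
The matrix $I-\lambda G^\lambda$ is a Laplacian with left null vector $\mu$. By~\eqref{eq:dir} and Lemma~\ref{lem:deg}, $\Real(I-\lambda G^\lambda)\preceq2A_{d/(\lambda+d)}$. The upper bound follows from~\eqref{eq:int} and~\eqref{eq:Aalpha}.

For the lower bound let $\tilde A=A/(3\trel(1))$ and $q(g)=\ip{G^\lambda g}g$ for $g\in\HH$. This quadratic form is nonnegative because $\Real L\succeq0$. It satisfies
\[
q(g)\le\|g\|^2/\lambda,\qquad q(g)\le3\trel(1)\,\mu[g^2/d]=\ip{\tilde A^{-1}g}g .
\]
The first inequality holds because $\lambda G^\lambda$ is a contraction. The second is Lemma~\ref{lem:kill} with $V=\lambda D^{-1}$ and $f=g/d$, for which $(\bar L+V)^{-1}f=G^\lambda g$. Write $g=\lambda u+\tilde Au$ with $u\in\HH$. Then
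\[
q(g)\le2q(\lambda u)+2q(\tilde Au)\le2\lambda\|u\|^2+2\ip{\tilde Au}u=2\ip{(\lambda I+\tilde A)^{-1}g}g .
\]
Integration against $c_\alpha\lambda^{-\alpha}\dd\lambda$ gives $\Real(L^{-\alpha})\preceq2\tilde A^{-\alpha}$. By Lemma~\ref{lem:sector}, $\cos^2\theta\,(\Real L^\alpha)^{-1}\preceq2\tilde A^{-\alpha}$, and we take inverses.
\end{proof}

\begin{theorem}\label{thm:relax}
For every strongly connected admissible digraph,
\[
c\,B_\alpha\le\trel(\alpha)\le C\,B_\alpha\,\trel(1)^\alpha .
\]
The upper bound does not require admissibility.
\end{theorem}

\begin{proof}
The denominator in~\eqref{eq:gap} is $\ip{A_\delta f}f$. By Lemma~\ref{lem:deg}, $A_\delta\preceq A_{d^\alpha}\preceq\beta A^\alpha$, so Proposition~\ref{prop:forms} gives $1/\gamma\le C\beta\,\trel(1)^\alpha$. For an admissible graph $A_\delta\succeq A_{d^\alpha}/2$. Testing~\eqref{eq:gap} with a vector for which $\ip{A_{d^\alpha}f}f=\beta\ip{A^\alpha f}f$ then gives $\gamma\le4/\beta$. We conclude by Lemma~\ref{lem:rel}(i) and Proposition~\ref{prop:beta}.
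\end{proof}

In particular, $\trel(\alpha)$ is of the exact order $B_\alpha$ on every family of admissible graphs with bounded $\trel(1)$. The next example shows that, among weighted digraphs, the upper bound is sharp for every degree profile and every value $\trel(1)\ge1$.

\begin{example}
Given $\mu$, $d$ and $\varepsilon\in(0,1]$, take two copies of the node set. Join them in both directions by the nonnegative weight matrix $D-\varepsilon A$, where $A$ now acts on all vectors. The new graph has the same degree profile, and its walk is reversible. Its Laplacian acts as $\varepsilon A$ on vectors that are even under the exchange of the copies, and as $2D-\varepsilon A\succeq D$ on odd vectors. Hence $\trel(1)=1/\varepsilon$, and operator monotonicity gives $\delta\ge d^\alpha/2$. Testing~\eqref{eq:gap} with even vectors yields $\trel(\alpha)\ge\frac12\beta\varepsilon^{-\alpha}\ge cB_\alpha\trel(1)^\alpha$.
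\end{example}

\subsection{Mixing times}

The usual passage from relaxation to mixing costs the logarithm of the inverse of the least stationary probability. For an unweighted digraph this can be of order $n$ or more. We avoid this loss by combining a stopping time with a maximal inequality, in the spirit of Aldous~\cite{Ald}.

\begin{theorem}\label{thm:mix}
For every strongly connected admissible digraph,
\[
c\,B_\alpha\le\tmix(\alpha)\le C\log(2\Delta)\,B_\alpha\,\tmix(1)^\alpha .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:relax}, Lemma~\ref{lem:rel} and $B_\alpha>1/5$, it suffices to prove
\begin{equation}\label{eq:mix}
\tmix(\alpha)\le C\log(2\Delta)\big(\tmix(1)^\alpha+1/\gamma\big).
\end{equation}
Let $S$ be a stable subordinator independent of $X$, with $\E e^{-zS_u}=e^{-uz^\alpha}$. The chain $Y_u=X_{S_u}$ has generator $-L^\alpha$. We use two standard facts~\cite[Chapter III]{Ber}. The potential density of $S$ is $s^{\alpha-1}/\Gamma(\alpha)$. The overshoot of $S$ over a level $T>0$ has the decreasing density $c_\alpha T^\alpha s^{-\alpha}/(T+s)$.

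Start $X$ at a node $i$, put $m=4\tmix(1)$, and define the stopping time $T$ by $\int_0^Td_{X_s}\dd s=m$. Then $m/d_{\max}\le T\le m/d_{\min}$. The law of $X_T$ is the $i$th row of $H_m^{(1)}$, so it is within $1/16$ of $\pi^{(1)}$. Let
\[
\sigma=\inf\{u:S_u>T\},\qquad\rho=\int_0^\sigma\delta_{Y_u}\dd u .
\]
The walk with kernel $H_t=H_t^{(\alpha)}$ is $Y$ run with the clock $\int\delta_{Y_u}\dd u$. At time $\rho$ it is at $Y_\sigma$, and it starts afresh from there by the strong Markov properties of $S$ and $X$. Conditioning on $X$, we get
\begin{equation}\label{eq:rho}
\E\rho\le\frac1{\Gamma(\alpha)}\,\E\int_0^Ts^{\alpha-1}d_{X_s}^\alpha\dd s\le\frac{m^\alpha}{\Gamma(\alpha)}\Big(\frac1\alpha+(\log\Delta)^{1-\alpha}\Big).
\end{equation}
Here we used $d_{X_s}\le d_{\max}$ for $s\le m/d_{\max}$. On the remaining interval we bounded the integral by $(\int d_{X_s}\dd s)^\alpha(\int\dd s/s)^{1-\alpha}$.

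Next we show that the law of $Y_\sigma$ is spread out. Let $\nu=\pi^{(\alpha)}$, let $0\le\psi\le1$, and put $\psi^*=\sup_{r>0}\frac1r\int_0^re^{-sL}\psi\dd s$. The maximal ergodic inequality~\cite[Section VIII.7]{DS} gives $\|\psi^*\|\le3\|\psi\|$ in $\ell^2(\mu)$. A decreasing density is a mixture of uniform densities on intervals $[0,r]$. So the strong Markov property at $T$ gives $\E\psi(Y_\sigma)\le\E\psi^*(X_T)$. Since $\pi^{(1)}\le\Delta\mu$ and, by Lemma~\ref{lem:deg}, $\mu\le2\Delta\nu$, we obtain
\begin{equation}\label{eq:warm}
\E\psi(Y_\sigma)\le\frac1{16}+\pi^{(1)}[\psi^*]\le\frac1{16}+5\Delta^{3/2}\|\psi\|_\nu .
\end{equation}

Finally, let $f$ be the indicator of a set of nodes minus its $\nu$-mean. Let $t\ge1/\gamma$ and $\psi=\sup_{s\ge t}|H_sf|$. Then $\psi\le1$ and $\psi\le\int_t^\infty|\bar L^{(\alpha)}H_sf|\dd s$, so $\|\psi\|_\nu\le Ce^{-\gamma t/2}$ by Lemma~\ref{lem:rel}(ii). Restarting the walk at time $\rho$ and using~\eqref{eq:warm} gives
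\[
|(H_{2t}f)_i|\le\mathbb P(\rho>t)+\E\psi(Y_\sigma)\le\frac{\E\rho}t+\frac1{16}+C\Delta^{3/2}e^{-\gamma t/2}.
\]
By~\eqref{eq:rho}, this is at most $1/4$ when $t$ is the right-hand side of~\eqref{eq:mix} with a large enough constant.
\end{proof}

\section{Extremal networks}\label{sec:extremal}

We can now determine by how much nonlocality can delay relaxation.

\begin{theorem}\label{thm:extremal}
Consider the strongly connected graphs with at most $n$ nodes in one of the following classes, with the indicated exponent:
\begin{enumerate}
\item[(a)] unweighted digraphs, $p=\alpha(1-\alpha)$;
\item[(b)] unweighted undirected graphs, $p=\alpha(1-\alpha)/(1+\alpha)$;
\item[(c)] weighted undirected graphs, $p=1-\alpha$.
\end{enumerate}
Over each class,
\[
\sup\frac{\trel(\alpha)}{\trel(1)}\asymp\sup\frac{\trel(\alpha)}{\trel(1)^\alpha}\asymp n^p .
\]
Each class contains a graph with $\tmix(1)\le C$ and $\tmix(\alpha)\ge c\,n^p$.
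\end{theorem}

\begin{proof}
Since $\trel(1)\ge1/2$, Theorem~\ref{thm:relax} and Proposition~\ref{prop:beta} reduce the upper bounds to $\beta\le Cn^p$ for a graph with $n$ nodes. In case (a) this follows from~\eqref{eq:J} and $\Delta\le n$. For undirected graphs,
\[
\beta\le J_\alpha=n^{1-\alpha}\Big(\sum_id_i\Big)^\alpha\Big/\Sigma,\qquad\Sigma=\sum_id_i^\alpha .
\]
This is at most $n^{1-\alpha}$, which settles (c). In case (b), put $m=\Sigma^{1/(1+\alpha)}$. At most $m^{1-\alpha}\Sigma=m^2$ edges meet a node of degree at most $m$. There are at most $\Sigma/m^\alpha=m$ other nodes, and they span at most $m^2/2$ edges. So $\sum_id_i\le3m^2$. As $\Sigma\ge n$, we obtain
\[
J_\alpha\le3n^{1-\alpha}\,\Sigma^{-(1-\alpha)/(1+\alpha)}\le3n^{\alpha(1-\alpha)/(1+\alpha)}.
\]

For the lower bounds we may assume that $n$ is large. Let $k$ be a positive integer and $h=\lceil k^{1/\alpha}\rceil$. We use the following graphs, each with a set $U$ of hubs.
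\begin{enumerate}
\item[(a)] There are $h+1$ hubs and $k$ further nodes. Each hub points to all other nodes, and each further node points to one hub.
\item[(b)] The $h+1$ hubs form a complete graph, and $k$ leaves are attached to each hub.
\item[(c)] Two hubs are joined by an edge of weight $h$, and $k$ leaves are attached to each hub by edges of weight $1$.
\end{enumerate}
The numbers of nodes are of order $k^{1/\alpha}$, $k^{1+1/\alpha}$ and $k$, respectively. The largest $k$ giving at most $n$ nodes therefore satisfies $k^{1-\alpha}\asymp n^p$.

In all three graphs a hub sends total weight $h\ge k$ to the other hubs, in equal parts, and total weight $k$ out of $U$. Every other node has one outgoing edge, of weight $1$, which ends in $U$. Considering paths with at most one jump gives
\[
\sum_{j\in U}(H_1^{(1)})_{ij}\ge\frac1e\quad\text{for all }i,\qquad(H_1^{(1)})_{ij}\ge\frac1{2e|U|}\quad\text{for }i,j\in U .
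\]
So every row of $H_2^{(1)}$ dominates $1/(2e^2)$ times the uniform distribution on $U$. Hence $\tmix(1)\le C$, and also $\trel(1)\le C$.

On the other hand, $L1_U=(k+1)1_U-\one$. It follows that $\mu[1_U]=1/(k+1)$, and that $f=1_U-\one/(k+1)$ is an eigenvector of $L$ with eigenvalue $k+1$. Thus $\ip{L^\alpha f}f\le(k+1)^{\alpha-1}$. By Lemma~\ref{lem:deg} and $h^\alpha\ge k$, both $\mu[\delta1_U]$ and $\mu[\delta1_{U^c}]$ are at least $k/(2k+2)\ge1/4$. The denominator in~\eqref{eq:gap} is then at least $1/8$, so $\gamma\le8k^{\alpha-1}$. Lemma~\ref{lem:rel} gives $8\tmix(\alpha)\ge\trel(\alpha)\ge ck^{1-\alpha}$.
\end{proof}

In these graphs the nodes outside $U$ carry a vanishing part of the classical stationary distribution, and the classical walker leaves them in one step. For the fractional walk they carry a fixed part of the mass, and a long jump from one of them usually lands on another. For $\alpha=1/2$, a clique with pendant leaves is thus slowed down by a factor of order $n^{1/6}$.

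On undirected graphs a large slowdown can involve only few modes, in the following sense.

\begin{proposition}\label{prop:modes}
For a connected undirected weighted graph, let $t_1(\alpha)\ge\dots\ge t_{n-1}(\alpha)$ be the reciprocals of the nonzero eigenvalues of $\bar L^{(\alpha)}$. For $1\le k\le n-1$,
\[
\prod_{l=1}^kt_l(\alpha)\le J_\alpha\prod_{l=1}^kt_l(1)^\alpha\le n^{1-\alpha}\prod_{l=1}^kt_l(1)^\alpha .
\]
\end{proposition}

\begin{proof}
The $t_l(\alpha)$ are the eigenvalues of $L^{-\alpha/2}A_\delta L^{-\alpha/2}$ on $\HH$. Since $A_\delta\preceq A_{d^\alpha}$, they are bounded by the squared singular values of $(A_{d^\alpha}^{1/2}A^{-\alpha/2})(A^{\alpha/2}L^{-\alpha/2})$. The product of the $k$ largest squared singular values is submultiplicative. For the first factor it is $\beta_1\cdots\beta_k\le J_\alpha$. Araki's inequality~\cite{Ara} states that, for positive definite $A$ and $M$, the product of the $k$ largest eigenvalues of $A^{\alpha/2}M^\alpha A^{\alpha/2}$ is at most that of $(A^{1/2}MA^{1/2})^\alpha$. With $M=L^{-1}$, it bounds the contribution of the second factor by $\prod_{l\le k}t_l(1)^\alpha$.
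\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Average return probability}

Our results give pointwise bounds for the quantity used in the experiments of~\cite{RM,BBDS}.

\begin{corollary}
For every strongly connected digraph that is unweighted or balanced, and every $t>0$,
\[
\Big|p_0^{(\alpha)}(t)-\frac1n\Big|\le\min\Big\{\frac Ct\Big(\frac{K_1}n\Big)^\alpha,\ \exp\Big(-\frac{c\,t}{B_\alpha\trel(1)^\alpha}\Big)\Big\}.
\]
\end{corollary}

\begin{proof}
The left-hand side is at most $\frac1n\sum_le^{-t\Real z_l}$. The second bound follows from $\Real z_l\ge\gamma$ and the proof of Theorem~\ref{thm:relax}. Since $|\arg z_l|\le\theta$, we also have
\[
e^{-t\Real z_l}\le\frac1{t\Real z_l}\le\frac{\Real(1/z_l)}{t\cos^2\theta}.
\]
Summing over $l$ and using~\eqref{eq:eigentime} with Corollary~\ref{cor:two} or Theorem~\ref{thm:balanced} gives the first bound.
\end{proof}

\subsection{Sparse and scale-free networks}

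By~\eqref{eq:J}, $B_\alpha\le C(\mu[d]/d_{\min})^\alpha$. Hence every connected unweighted undirected graph with average degree $\bar d$ satisfies
\[
\trel(\alpha)\le C\,\big(\bar d\,\trel(1)\big)^\alpha ,
\]
however large its hubs are. In particular $\trel(\alpha)\le C\trel(1)^\alpha$ for all trees and connected planar graphs.

Heavier tails produce a resonance. Suppose that $d_{\min}=1$ and that the $\mu$-mass of $\{i:d_i\ge s\}$ is comparable to $s^{-\tau}$ for $1\le s\le\Delta$, where $0<\tau<1$. In this paragraph constants may also depend on $\tau$ and on that comparison. Since $\mu[d/(\lambda+d)]\asymp\lambda^{-1}\int_0^\lambda\mu[1_{\{d\ge s\}}]\dd s$, the function $\log\varphi$ is within a constant of a continuous piecewise linear function. Its slopes are $\alpha$, $\alpha-\tau$ and $\alpha-1$, with breaks at $0$ and $\log\Delta$. If $\tau\ne\alpha$, the profile decays exponentially on both sides of its peak. If $\tau=\alpha$, it has a plateau of length $\log\Delta$. Definition~\ref{def:B} therefore gives
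\[
B_\alpha\asymp\begin{cases}1,&\tau\ne\alpha,\\ \log^2(2\Delta),&\tau=\alpha.\end{cases}
\]
On admissible networks of this kind with bounded $\trel(1)$, the fractional walk has bounded relaxation time for each fixed $\alpha\ne\tau$. At $\alpha=\tau$ its relaxation time is of order $\log^2(2\Delta)$.

\section{Conclusions}

Whether a fractional walk explores a network faster than the classical one depends on the task. For search on unweighted or balanced digraphs, the cost per node is at most a constant times the $\alpha$th power of its classical value. For relaxation on the same networks, this law holds up to the factor $B_\alpha$, which is also a lower bound for the relaxation time up to a constant. This factor is bounded on unweighted undirected graphs of bounded average degree, but it can be a power of $n$ even when the classical walk mixes in bounded time. Since $B_\alpha$ is computed from $d$ and $\mu$ alone, it can guide the choice of $\alpha$ before any matrix function is formed.

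We have not determined whether the logarithm in Theorem~\ref{thm:mix} is necessary. The constants in Section~\ref{sec:relax} are also not uniform as $\alpha$ tends to $0$ or $1$.

\end{document}
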